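# The Approximation Threshold for Safe Zones of Markov Decision Process Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SafeZone of a policy is a set of states that fully contains most of the policy's trajectories. Let $k^*$ be the size of the smallest zone with escape probability at most $\rho$. Known algorithms reach size $(1+\delta)k^*$ only by raising the escape probability to about $\rho/\delta$. We determine the true price, including its leading constant, for layered Markov decision processes. Escape probability $(2+o(1))\rho\ln(1/\delta)$ can be learned from sampled trajectories in polynomial time, and the constant $2$ is optimal under the Small-Set Expansion Hypothesis. For arbitrary Markov chains we obtain $\rho\cdot\mathrm{polylog}(1/\delta)$, with a factor independent of the horizon and the number of states. Under the same hypothesis, the two criteria cannot be exchanged: escape probability $(1+\delta)\rho$ costs a factor $\delta^{-1+o(1)}$ in size.

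## 1 Introduction

A policy learned by reinforcement learning often uses a small part of a very large state space. Cohen, Mansour and Moshkovitz [8] formalized the task of finding this part as the SafeZone problem. A learner observes trajectories of a fixed policy in an unknown Markov decision process (MDP). It must output a small set of states that a random trajectory is unlikely ever to leave.

Their applications include placing roadside sensors for autonomous vehicles, building light editions of software, and certifying robotic assembly. In each of them, every state of the zone has to be equipped, implemented or tested. It is therefore natural to ask for a zone of almost minimum size.

Cohen et al. proved that the problem is NP-hard, and gave an algorithm that loses a factor of about $2$ in both size and escape probability. They asked whether these factors can be improved. Linear programming extends their guarantee to a curve, with factor $1+\delta$ in either criterion and $1+1/\delta$ in the other [10]. Both results apply to arbitrary distributions over sets. Neither uses the fact that trajectories come from a Markov chain.

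We show that the Markov property improves one end of this curve exponentially and leaves the other end essentially unchanged.

**Contribution:** Section 2 defines the problem and summarizes the results. Section 3 gives a semidefinite relaxation that expresses the Markov property. Section 4 rounds it, using a maximal inequality for Gaussian weights along a trajectory. Appendix A proves the lower bounds, one of which matches the algorithm in its leading constant. The remaining proofs are in Appendices B and C.

### 1.1 Related Work

**Safe zones and conformal subgraphs.** The closest works are [8] and the paper of Gollapudi, Kollias, Munagala and Vijayaraghavan [10], who proved the linear programming trade-off for weighted hypergraphs. Both establish NP-hardness of exact optimization. We know of no earlier hardness of approximation for Markov chains. Without the Markov structure, the problem is a bi-criteria form of Minimum $p$-Union [6].

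**Small-set expansion.** Raghavendra, Steurer and Tetali [14] approximate the spectral profile of an undirected graph within $O(\log(1/\delta))$ by rounding a semidefinite program. Our episodic rounding descends from that work and from orthogonal separators [7, 2]. Those analyses concern single edges. Here we must control an entire trajectory of a possibly non-reversible chain.

Our reduction uses the symmetrized tuples of vertices introduced in [13, 15]. To get the sharp constant, we analyze it with Bobkov's induction [4], allowing third-moment errors as in [9]. We also use Maz'ya's arguments relating isoperimetry, capacity and eigenvalues [11].

**Hitting probabilities and Gaussian maxima.** Benjamini, Pemantle and Peres [3] showed that a quadratic quantity, the Martin capacity, determines the hitting probability of a given set up to a factor $2$. Our task is to optimize over the set. The Gaussian quantity we bound is the Wills functional, in Vitale's representation [16], which also underlies Pickands' constants [12]. Our bound starts from the pathwise approach to Doob's $L\log L$ inequality [1].

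## 2 The Safe Zone Problem

A policy induces a Markov chain $\langle\mathcal S,P,s_0\rangle$. A trajectory is $(X_0,\dots,X_H)$ with $X_0=s_0$. The *escape probability* of $F\subseteq\mathcal S$ is
$$\Delta(F)=\Pr[X_t\notin F\text{ for some }t\le H].$$

**Definition 2.1.** A set $F$ is a $(\rho,k)$-SafeZone if $\Delta(F)\le\rho$ and $|F|\le k$. Let $k^*$ be the least $k$ for which one exists. An *$(a,a')$-approximation* receives $\rho$ and returns an $(a\rho,a'k^*)$-SafeZone.

The learner can sample trajectories, and knows neither $P$ nor $k^*$. Throughout, $L=\ln(1/\delta)$. As is customary, we treat real arithmetic, Gaussian sampling and solutions of semidefinite programs as exact.

### 2.1 A Note on Unfinished Episodes

Let $\omega$ be the probability that $X_H$ is not an absorbing state, that is, that the horizon interrupts the episode.

A chain is *layered* if each state can occur at only one time step. This is the usual form of a finite-horizon MDP in which time is part of the state. Its last layer may be taken to be absorbing, so $\omega=0$. A goal-directed policy that usually finishes in time has small $\omega$, even if its chain has cycles.

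### 2.2 Summary of Contributions

| Result | Chains | Escape factor | Size factor |
|---|---|---|---|
| Cohen et al. [8] | all | $2+\delta$ | $2+\delta$ |
| Linear programming [10] | all | $1+1/\delta$ | $1+\delta$ |
| Theorem 4.3(i) | layered | $(2+o(1))\ln(1/\delta)$ | $1+\delta$ |
| Theorem 4.3(ii) | all | $O(\ln^{13}(1/\delta))$ | $1+\delta$ |
| Hard, Theorem A.1(i) | even layered | $(2-o(1))\ln(1/\delta)$ | $1+\delta$ |
| Linear programming [10] | all | $1+\delta$ | $1+1/\delta$ |
| Hard, Theorem A.1(ii) | even layered | $1+\delta$ | $\delta^{-1+o(1)}$ |

Theorems 4.3 and A.1 together give our main result.

**Theorem 2.2.** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For layered chains, the best escape factor achievable in polynomial time with size factor $1+\delta$ is*
$$(2+o(1))\ln(1/\delta)\qquad\text{as }\delta\to0.$$
*For arbitrary chains it is $\ln^{\Theta(1)}(1/\delta)$.*

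The algorithms are unconditional and need only samples. The lower bounds hold even when the chain is given.

## 3 Gentle Start

We will start from a zone of size $O(k^*)$ and delete states from it. For now, suppose that the chain is known and has state set $V$, and that the states of $V_0\subseteq V$ may be deleted. Deleting $\Lambda$ costs
$$h(\Lambda)=\Pr[X_t\in\Lambda\text{ for some }t\le H].$$
This function is subadditive and can be computed by dynamic programming.

We assume that $\delta$ is below a sufficiently small absolute constant, which affects only the constants in $O(\cdot)$. Set $\eta=1/\lceil L^{1/6}\rceil$. We also assume $\rho<\eta$, since otherwise deleting all of $V_0$ costs at most $\rho/\eta$.

The algorithm has two modes. Each uses an auxiliary chain $(Y_t)$ with initial state $y_0$, whose transition operator we also call $P$.

- **Episodic mode.** A set $T\subseteq V_0$ is *admissible* if the chain, run forever, visits $T$ with probability at most $\rho$. Put $Y_t=X_t$ and $\hat s=s$.
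- **General mode.** A set $T\subseteq V_0$ is *admissible* if $h(T)\le\rho$. Put $Y_t=(X_t,t)$, with layer $H$ absorbing, and $\hat s=(s,H)$.

**The relaxation.** The variables are vectors $v_y$ and numbers $b_y$ and $w_c(y)$, where $c$ and $y$ range over the states of $(Y_t)$. Write $x_s=|v_{\hat s}|^2$, $x(U)=\sum_{s\in U}x_s$ and $B=2\rho/(1-\eta)$. We maximize $x(V_0)$ subject to the following constraints, for all $c,y$:

$$v_{y_0}=0,\qquad |v_y|^2\le1; \tag{S1}$$

$$\sum_{y'}P(y,y')|v_{y'}-v_c|^2\le|v_y-v_c|^2+b_y,\qquad \mathbb E\sum_{t<H}b_{Y_t}\le B; \tag{S2}$$

$$w_c\ge0,\quad Pw_c\le w_c,\quad w_c(y)\ge2\langle v_c,v_y\rangle-\eta|v_y|^2,\quad w_c(y_0)\le\rho|v_c|^2/\eta^2. \tag{S3}$$

In general mode we also require, for all $s$, $c$ and $t<H$,

$$\langle v_{(s,t)}-v_{(s,t+1)},v_c\rangle\ge0. \tag{S4}$$

This is a semidefinite program of polynomial size. Taking $c=y$ in (S2) shows that $b_y\ge0$. Taking $c=(s,t+1)$ in (S4) shows that $|v_{(s,t)}|$ is nonincreasing in $t$.

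**Lemma 3.1.** *The program has value at least $|T|$ for every admissible $T$.*

The solution in the lemma is a truncation of the probability of reaching $T$ from each state. Along a trajectory this probability is a bounded supermartingale, and that is what limits its movement in (S2).

For $v_c\ne0$, define the neighborhood
$$N(c)=\{y:\ |v_y|^2\le2|v_c|^2,\ \ \langle v_c,v_y\rangle\ge2\eta|v_c|^2\}.$$

**Lemma 3.2.** *Every feasible solution has the following properties.*

1. *For stopping times $\sigma\le\sigma'\le H$, we have $\mathbb E|v_{Y_{\sigma'}}-v_{Y_\sigma}|^2\le\mathbb E\sum_{\sigma\le t<\sigma'}b_{Y_t}$.*
2. *We have $\mathbb E|v_{Y_H}|^2\le B$, and $\Pr[\max_{t\le H}|v_{Y_t}|^2\ge\theta]\le B/\theta$ for all $\theta>0$.*
3. *A trajectory visits $N(c)$ with probability at most $\rho/(2\eta^3)$.*

**Rounding by threshold, and its weakness.** Deleting $\{s\in V_0:x_s\ge\delta\}$ removes at least $|T|-\delta|V_0|$ states and costs at most $B/\delta$. This recovers the known trade-off up to a constant. It is wasteful when many values $x_s$ are close to $\delta$, since it then deletes $1/\delta$ times more states than needed. Independent subsampling does not help, because a long trajectory would still meet the sample. States that occur together must be deleted together.

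## 4 Algorithm for Shrinking Safe Zones

The algorithm deletes the states with large $x_s$ outright. It then deletes cheap, correlated *pieces* of the remaining states until it has removed enough.

> **Algorithm 1: Shrink**
>
> 1. Solve the relaxation.
> 2. Set $K=\{s\in V_0:x_s\ge\eta\}$, $\ U_0=\{s\in V_0:\delta\le x_s<\eta\}$ and $\Lambda=\emptyset$.
> 3. While $|\Lambda|<x(U_0)$, add $\mathrm{Piece}(U_0\setminus\Lambda)$ to $\Lambda$.
> 4. Return $K\cup\Lambda$.

To describe the pieces, put
$$W(z)=\exp\big(\langle\gamma,z\rangle-|z|^2/2\big)$$
for vectors $\gamma$ and $z$. For $j\in\mathbb Z$, let $\theta_j=e^{j\eta^2}$, and define the *slice* $I_j=\{y:\theta_j\le|v_y|^2<e^\eta\theta_j\}$.

> **Algorithm 2: one trial of Piece$(U)$, episodic mode**
>
> 1. Choose a pair $(j,c)$ with $c\in U\cap I_j$, with probability proportional to $\theta_j$.
> 2. Set $z_y=\beta v_y/\sqrt{\theta_j}$, where $\beta^2=2(1+\eta)L/(1-4\eta)^2$.
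> 3. Draw $\gamma\sim\mathcal N(z_c,\mathrm{Id})$, and then draw $\xi$ uniformly from $[0,W(z_c)]$.
> 4. Return $\{s\in U\cap I_j:W(z_s)\ge\xi\}$.

The trial for general mode is described in Appendix C.3. In both modes, Piece repeats trials until inequality (1) below holds.

### 4.1 Algorithm Analysis

**Lemma 4.1.** *Let $U\subseteq V_0$ be nonempty, with $x_s\ge\delta$ for all $s\in U$. In expected polynomial time, $\mathrm{Piece}(U)$ returns a nonempty $\Lambda\subseteq U$ with*
$$h(\Lambda)\le\min\Big\{A\,\frac{|\Lambda|}{x(U)},\ A'\Big\}. \tag{1}$$
*In episodic mode, $A=(2L+O(L^{5/6}))\rho$ and $A'=\rho/\eta^3$. In general mode, both $A$ and $A'$ are $O(L^{13})\rho$.*

**Theorem 4.2.** *Shrink returns at least $|T|-\delta|V_0|$ states, for every admissible $T$. Their cost is at most $(2L+O(L^{5/6}))\rho$ in episodic mode, and $O(L^{13})\rho$ in general mode.*

For an unknown chain, we run the algorithm of [8], estimate the transitions inside its output, and apply Shrink.

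**Theorem 4.3.** *Given $\rho\in(0,1)$, $\delta\in(0,1/2]$ and sampled trajectories, a learner can find, with probability at least $0.98$, a set $F$ with $|F|\le(1+\delta)k^*$ and*

- *(i) $\Delta(F)\le(2L+O(L^{5/6}))(\rho+\omega)$, using episodic mode;*
- *(ii) $\Delta(F)\le O(L^{13})\rho$, using general mode.*

*It uses $\tilde O((k^*L/\rho)^2)+O(Hk^*/\rho)$ trajectories and $\mathrm{poly}(k^*,H,1/\rho,L)$ time. The guarantee $|F|\le k^*$ can be obtained with $L$ replaced by $\ln(3k^*+1)$.*

### 4.2 Proof Technique

**The maximal inequality.** Let $\gamma$ be a standard Gaussian vector. For a finite set $\mathcal Z$ of vectors, let
$$\mathcal M(\mathcal Z)=\mathbb E_\gamma\max_{z\in\mathcal Z}W(z),\qquad \mathcal M(\emptyset)=0.$$
A trajectory meets a piece only if its largest weight $W$ reaches $\xi$. Integrating over $\xi$ therefore bounds the cost of the rounding by $\mathcal M$ of the trajectory's vectors.

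Let $Z_0,\dots,Z_N$ be an adapted vector process on a finite probability space, independent of $\gamma$. We say that it has *drift at most $(b_t)$*, for adapted $b_t$, if
$$\mathbb E\big[|Z_{t+1}-Z_j|^2\mid\mathcal F_t\big]\le|Z_t-Z_j|^2+b_t\qquad\text{for all }j\le t<N. \tag{2}$$

**Lemma 4.4.** *Under (2), the random variable $\mathcal M=\mathcal M(\{Z_0,\dots,Z_N\})$ satisfies*
$$\mathbb E[\mathcal M-\ln\mathcal M]\le1+\tfrac12\,\mathbb E\sum_tb_t.$$

*Proof.* Let $M_t=\max_{j\le t}W(Z_j)$ and $G_t(z)=\mathbb E_\gamma[W(z)\ln(M_t/W(z))]$. The shift formula $\mathbb E_\gamma[W(z)\phi(\gamma)]=\mathbb E_\gamma\phi(\gamma+z)$ gives
$$G_t(z)=\mathbb E_\gamma\max_{j\le t}\Big(\langle\gamma,Z_j\rangle-\tfrac12|Z_j-z|^2\Big).$$
This is a convex, nonincreasing function of the squared distances $|Z_j-z|^2$. By Jensen's inequality and (2),
$$\mathbb E[G_t(Z_{t+1})\mid\mathcal F_t]\ge G_t(Z_t)-b_t/2.$$
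If $M_{t+1}>M_t$, then $M_{t+1}=W(Z_{t+1})$. Hence in all cases
$$M_{t+1}-M_t\le W(Z_{t+1})\ln(M_{t+1}/M_t).$$
The $\gamma$-expectation of the right side is $G_{t+1}(Z_{t+1})-G_t(Z_{t+1})$. Summing over $t$ and using $G_0(Z_0)=0$, we get
$$\mathbb E\mathcal M-1\le\mathbb E\,G_N(Z_N)+\tfrac12\mathbb E\sum_t b_t.$$
Finally, $G_N(Z_N)\le\ln\mathcal M$, by Jensen's inequality for the probability density $W(Z_N)$. ∎

**Where the constant comes from.** The total drift allowed by (S2) is about $2\rho$. Subsampling at rate $\delta$ requires $\beta^2\approx2L$. Lemma 4.4 then gives cost $\frac12\cdot2L\cdot2\rho=2L\rho$. Constraint (S3) keeps each piece cheap, so the last iteration of Shrink adds only a lower-order term.

**General mode.** When the horizon interrupts episodes, a state has a different vector at each time. It may therefore need several Gaussian clusters, one for each range of times. We sort these clusters by how long the chain tends to remain in them. This order changes rarely along a trajectory. The clusters can thus be arranged in a tree, which is easy to cut into cheap pieces.

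## 5 Discussion and Open Problems

For layered MDPs, we have determined the price of a nearly smallest safe zone up to a factor $1+o(1)$. The same threshold holds whenever $\omega=o(\rho)$.

For arbitrary chains, a gap remains between $2\ln(1/\delta)$ and $O(\ln^{13}(1/\delta))$. We have not optimized the exponent, and we do not know whether interrupted episodes make the problem harder. It is also open whether the lower bounds follow from $\mathrm P\ne\mathrm{NP}$ alone.

## References

[1] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.*, 2013.

[2] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, R. Schwartz. Min-max graph partitioning and small set expansion. *FOCS*, 2011.

[3] I. Benjamini, R. Pemantle, Y. Peres. Martin capacity for Markov chains. *Ann. Probab.*, 1995.

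[4] S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 1997.

[5] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

[6] E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, G. Rabanca. The densest $k$-subhypergraph problem. arXiv:1605.04284, 2016.

[7] E. Chlamtáč, K. Makarychev, Y. Makarychev. How to play unique games using embeddings. *FOCS*, 2006.

[8] L. Cohen, Y. Mansour, M. Moshkovitz. Finding safe zones of Markov decision processes policies. *NeurIPS*, 2023. arXiv:2202.11593.

[9] A. De, E. Mossel, J. Neeman. Majority is stablest: discrete and SoS. *STOC*, 2013.

[10] S. Gollapudi, K. Kollias, K. Munagala, A. Vijayaraghavan. Compact conformal subgraphs. arXiv:2602.07530, 2026.

[11] V. Maz'ya. *Sobolev Spaces*. Springer, 1985.

[12] J. Pickands. Upcrossing probabilities for stationary Gaussian processes. *Trans. AMS*, 1969.

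[13] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.

[14] P. Raghavendra, D. Steurer, P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. *STOC*, 2010.

[15] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. *CCC*, 2012. arXiv:1011.2586.

[16] R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.

# Supplementary Material

## A Hardness

Notation introduced in this appendix is local to it. We write $\mu$ for the uniform probability measure, and take inner products and norms with respect to it. Let $G$ be the random-walk matrix of a regular undirected graph on a vertex set $\mathcal V$. The expansion of $S\subseteq\mathcal V$ is $1-\langle1_S,G1_S\rangle/\mu(S)$.

**Small-Set Expansion Hypothesis** ([13]; [15, Hypothesis 5.4]). For every $\zeta>0$ there is $\sigma>0$ for which it is NP-hard to distinguish the following cases.

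- YES: some set of measure $\sigma$ has expansion at most $\zeta$.
- NO: every set of measure $\sigma$ has expansion at least $1-\zeta$.

**Theorem A.1.** *Assume this hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon_0\in(0,1)$ and every sufficiently small constant $\delta>0$, there is no randomized polynomial-time*

- *(i) $\big((2-\varepsilon_0)\ln(1/\delta),\,1+\delta\big)$-approximation, or*
- *(ii) $\big(1+\delta,\,\delta^{-1+\varepsilon_0}\big)$-approximation.*

*This holds for explicitly given layered chains, with $\rho$ and $H$ depending only on $\varepsilon_0$ and $\delta$.*

We may assume that the graph is large. In the NO case, for every $M\ge1$,
$$\mu(S)\le M\sigma\quad\Longrightarrow\quad\langle1_S,G1_S\rangle\le2M^2\zeta\sigma. \tag{3}$$
To see this, enlarge $S$ if its measure is below $\sigma$. Otherwise, a random subset of $S$ of measure $\sigma$ retains each internal edge with probability at least $1/(2M^2)$.

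Taking $S=\mathcal V$ shows that large NO instances exist only if $\sigma\le2\zeta$. We therefore assume $\sigma\le2\zeta$.

**Markov chain.** The parameters are $p,\varepsilon\in(0,1)$ and $J,K\ge1$. Let $R=\lfloor p/\sigma\rfloor$ and $\Omega=\mathcal V^R$. Let $E_i$ average over coordinate $i$, and put $D_i=\mathrm{Id}-E_i$. Let $\mathrm{Sym}$ average over permutations of the coordinates. Define
$$\mathcal L_0=\sum_iD_i,\qquad Q=\mathrm{Sym}\cdot G^{\otimes R},\qquad\mathcal L=\mathcal L_0+K(\mathrm{Id}-Q).$$
The operators $\mathcal L_0$, $\mathrm{Sym}$ and $G^{\otimes R}$ are self-adjoint and commute. Write $\mathcal E(f)=\langle f,\mathcal Lf\rangle$ and $\mathcal E_0(f)=\langle f,\mathcal L_0f\rangle$.

Choose $H\ge4$ so large that $\alpha=J/H$ satisfies $\alpha(R+2K)\le\varepsilon$. Then $\Pi=\mathrm{Id}-\alpha\mathcal L$ is symmetric, stochastic and positive semidefinite, and
$$\|f\|^2-\|\Pi f\|^2\ge(2-\varepsilon)\alpha\,\mathcal E(f). \tag{4}$$
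The chain consists of $s_0$ and $H$ layers, each a copy of $\Omega$. From $s_0$ it moves to a uniform state of layer $1$. It then moves from each layer to the next according to $\Pi$. For constant parameters, its size is polynomial.

**The planted set.** Suppose that $p\le\varepsilon$ and $\zeta\le\min\{\varepsilon/K,\varepsilon p/4\}$. In the YES case, let $S$ be the non-expanding set, and put $A=\{x\in\Omega:x_i\in S\text{ for some }i\}$. Then
$$(1-\varepsilon)p\le\mu(A)\le p,\qquad\mathcal E(1_A)\le R\sigma+KR\sigma\zeta\le(1+\varepsilon)p. \tag{5}$$
The first claim follows from $\mu(A)=1-(1-\sigma)^R$. For the second, resampling one coordinate of a uniform point enters $A$ from outside with probability at most $\sigma$. A step of $Q$ does so with probability at most $R\sigma\zeta$.

In the NO case, the energy of a small set is larger by a logarithmic factor.

**Lemma A.2.** *For every $\varepsilon\in(0,1/40]$ there is $\nu_0>0$ with the following property. For all $\nu\in(0,\nu_0)$ and $p,\kappa\in(0,1)$, there are $K$ and $\zeta_0>0$ such that, in the NO case with $\zeta\le\zeta_0$, every $f:\Omega\to[0,1]$ with $\mathbb Ef\le\nu$ satisfies*
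$$\mathcal E(f)\ge2(1-18\varepsilon)\ln(1/\nu)\,\big(\mu(f=1)-\kappa\big).$$

*Proof.* We may assume that $\mu(f=1)>\kappa$ and $\mathcal E(f)\le2\ln(1/\nu)$.

*Step 1: smoothing.* Let $\tilde f=Qe^{-t\mathcal L_0}f$. It takes values in $[0,1]$, has the same mean as $f$, and satisfies $\mathcal E_0(\tilde f)\le\mathcal E(f)$. By the spectral theorem,
$$\|f-\tilde f\|\le\sqrt{2\mathcal E(f)/K}+\sqrt{t\,\mathcal E(f)}.$$
Fix $K$ large and $t>0$ small, depending only on $\varepsilon,\nu,\kappa$, so that Chebyshev's inequality gives
$$\mu(\tilde f>1-\varepsilon)\ge\mu(f=1)-\kappa/2\ge\kappa/2. \tag{6}$$

*Step 2: small third moments.* We show that $\chi=\sum_i\mathbb E|D_i\tilde f|^3$ tends to $0$ with $\zeta$, uniformly in $f$ and the graph.

The operator $e^{-t\mathcal L_0}$ resamples each coordinate independently with probability $q=1-e^{-t}$. Fix $i$, and suppose that $\ell$ of the other coordinates are resampled while the rest are fixed. Then $\mathrm{Sym}f$ is a symmetric function of $\ell+1$ independent variables, including coordinate $i$. Its centered conditional expectations given the single variables are orthogonal and have equal norms. By Bessel's inequality, each has squared norm at most $1/(\ell+1)$.

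For $\ell\sim\mathrm{Bin}(R-1,q)$ we have $\mathbb E\frac1{\ell+1}\le\frac1{qR}$. Averaging over the resampled set and over the $G$-steps in the other coordinates preserves the bound, by convexity. So, for every value of the other coordinates, $D_i\tilde f$ as a function of $x_i$ has the form $Ga$, with
$$|a|\le1,\qquad\|a\|^2\le\frac1{qR}\le\frac{2\sigma}{qp}.$$
The last inequality holds once $\zeta\le p/4$.

For $\tau\in(0,1)$, let $S_1=\{|a|>\tau\}$ and $S_2=\{|Ga|>2\tau\}$. Their union has measure at most $M\sigma$, where $M=4/(\tau^2qp)$. On $S_2$ we have $G1_{S_1}\ge\tau$. Applying (3) to the union gives $\tau\mu(S_2)\le2M^2\zeta\sigma$. Hence
$$\chi\le R\Big(\frac{2\tau}{qR}+\frac{2M^2\zeta\sigma}\tau\Big)\le\frac{2\tau}q+\frac{2M^2\zeta}\tau.$$
Choosing $\tau$ small, and then $\zeta$ small, proves the claim.

*Step 3: isoperimetry.* Let $\mathcal I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. This function is concave and at most $1$. It satisfies $\mathcal I\mathcal I''=-1$, and $\mathcal I(x)\sim x\sqrt{2\ln(1/x)}$ as $x\to0$.

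Write $\mathrm{Var}_i\,g=E_i(D_ig)^2$ and $\Gamma(g)=\sum_i\mathrm{Var}_i\,g$, so that $\mathbb E\Gamma(g)=\mathcal E_0(g)$. We claim that, for every smooth $\phi:[0,1]\to(0,1)$,
$$\mathcal I\big(\mathbb E\phi(\tilde f)\big)\le\mathbb E\,\mathcal I(\phi(\tilde f))+\mathbb E\Big[|\phi'(\tilde f)|\sqrt{\Gamma(\tilde f)}\Big]+C(\chi+\sqrt\chi). \tag{7}$$
In this step, $C$ denotes constants that depend only on $\phi$.

First let $u$ be a random variable with values in the range of $\phi$. Let it have mean $m$, variance $v$ and third absolute central moment $m_3$. Taylor's theorem gives
$$\mathbb E\,\mathcal I(u)\ge\mathcal I(m)-\frac v{2\mathcal I(m)}-Cm_3,\qquad\sqrt{\mathcal I(u)^2+v}\ge\mathcal I(u)+\frac v{2\mathcal I(u)}-Cv^2.$$
Since $1/\mathcal I$ is convex and $v^2\le m_3$, it follows that
$$\mathcal I(m)\le\mathbb E\sqrt{\mathcal I(u)^2+v}+Cm_3. \tag{8}$$

Now put $g=\phi(\tilde f)$, $g_i=\mathbb E[g\mid x_1,\dots,x_i]$ and
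$$\Psi_i=\mathbb E\Big(\mathcal I(g_i)^2+\sum_{j\le i}\mathrm{Var}_j\,g_i\Big)^{1/2}.$$
The integrand is the Euclidean norm of the vector with entries $\sqrt{\mathcal I(g_i)^2+\mathrm{Var}_ig_i}$ and $\sqrt{\mathrm{Var}_jg_i}$ for $j<i$. Average this vector over $x_i$. By (8), its first entry becomes at least $\mathcal I(g_{i-1})-CE_i|g_i-g_{i-1}|^3$. By convexity, the others become at least $\sqrt{\mathrm{Var}_jg_{i-1}}$. Jensen's inequality for the norm gives
$$\Psi_{i-1}\le\Psi_i+C\,\mathbb E|g_i-g_{i-1}|^3.$$
Moreover, $\mathbb E|g_i-g_{i-1}|^3\le\mathbb E|D_ig|^3\le C\,\mathbb E|D_i\tilde f|^3$. Summing over $i$ yields
$$\mathcal I(\mathbb Eg)\le\mathbb E\,\mathcal I(g)+\mathbb E\sqrt{\Gamma(g)}+C\chi.$$

Finally, expanding $\phi$ around $E_i\tilde f$ gives
$$\mathrm{Var}_i\,g\le\big(\phi'(\tilde f)^2+C|D_i\tilde f|\big)\mathrm{Var}_i\tilde f+CE_i|D_i\tilde f|^3.$$
By Hölder's inequality, $\Gamma(g)$ is therefore at most $\phi'(\tilde f)^2\Gamma(\tilde f)$ plus a nonnegative term of mean at most $C\chi$. This proves (7).

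*Step 4: summing over levels.* Put $c=\sqrt{2\ln(1/\nu)}$. Choose $\nu_0$ so small that $c\ge1$ and $\mathcal I(x)\ge(1-\varepsilon)cx$ for all $0<x\le2\nu/\varepsilon$.

Let $N=\lceil2/(\varepsilon^2\kappa)\rceil$, $w=(1-2\varepsilon)/N$ and $t_j=\varepsilon+jw$. Define
$$\nu_j=\mu(\tilde f>t_j),\qquad p_j=\nu_j-\nu_{j+1},\qquad e_j=\mathbb E\big[\Gamma(\tilde f);\ t_j<\tilde f\le t_{j+1}\big].$$
By (6) and Markov's inequality, $\kappa/2\le\nu_j\le\nu/\varepsilon$ for $0\le j\le N$. Call $j<N$ *thin* if $p_j\le\varepsilon\kappa/2$. At least $(1-\varepsilon)N$ indices are thin.

Fix $0<s\le\min\{\varepsilon,\nu\}$ with $\mathcal I(s)\le\varepsilon\kappa/2$. Let $\phi_j$ be smooth and nondecreasing, with slope at most $1/w$, equal to $s$ below $t_j$ and to $1-s$ above $t_{j+1}$. By Step 2, we can choose $\zeta_0$ so that the last term of (7) is at most $\varepsilon\kappa/2$ for each of these $N$ functions.

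For thin $j$ we have
$$(1-2\varepsilon)\nu_j\le\mathbb E\phi_j(\tilde f)\le2\nu/\varepsilon,\qquad \mathbb E\,\mathcal I(\phi_j(\tilde f))\le\mathcal I(s)+p_j\le2\varepsilon\nu_j.$$
So (7) and the Cauchy–Schwarz inequality give $(1-6\varepsilon)c\,\nu_j\le\sqrt{p_je_j}/w$. Multiply by $w/\nu_j$ and sum over the thin indices:
$$(1-9\varepsilon)c\le\Big(\sum_j\frac{p_j}{\nu_j^2}\Big)^{1/2}\Big(\sum_je_j\Big)^{1/2}\le\Big(\frac{\mathcal E(f)}{\nu_N}\Big)^{1/2}.$$
The last step uses $p_j/\nu_j^2\le1/\nu_{j+1}-1/\nu_j$. Squaring and applying (6) completes the proof. ∎

**Proof of Theorem A.1(i).** Fix $\varepsilon<\varepsilon_0/52$, and set
$$J=1/\varepsilon,\qquad p=\delta/\varepsilon,\qquad\rho=(1+2\varepsilon)pJ,\qquad\nu=2L\rho,\qquad\kappa=\varepsilon p.$$
For small $\delta$ we have $p\le\varepsilon$, $\nu<\nu_0$ and $\ln(1/\nu)\ge(1-\varepsilon)L$. Take $K$ from Lemma A.2, and take $\zeta$ small enough for that lemma and for (5).

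In the YES case, a trajectory visits a copy of $A$ with probability at most $\mu(A)+H\alpha\mathcal E(1_A)\le\rho$. Hence $k^*\le1+(1-(1-\varepsilon)p)H|\Omega|$. The complement $\Lambda$ of the zone returned by the supposed algorithm therefore satisfies
$$|\Lambda|\ge(1-3\varepsilon)pH|\Omega|,\qquad h(\Lambda)\le(2-\varepsilon_0)L\rho. \tag{9}$$
These conditions can be checked in polynomial time. It suffices to show that no set satisfies them in the NO case.

Suppose that $\Lambda$ does. Then $h(\Lambda)\le\nu<1$, so $s_0\notin\Lambda$. Let $f_t(x)$ be the probability of visiting $\Lambda$ when starting from state $x$ of layer $t$, and put $f_{H+1}=0$. We have $f_t\ge\Pi f_{t+1}$, so $\mathbb Ef_t\le\mathbb Ef_1=h(\Lambda)\le\nu$. Also,
$$\|f_t\|^2-\|\Pi f_{t+1}\|^2\le2(\mathbb Ef_t-\mathbb Ef_{t+1}).$$
Sum over $t$, and apply (4) and Lemma A.2. Since $f_t=1$ on layer $t$ of $\Lambda$,
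$$h(\Lambda)\ge\Big(1-\frac\varepsilon2\Big)\alpha\sum_{t=1}^H\mathcal E(f_t)\ge\Big(1-\frac\varepsilon2\Big)\,2(1-18\varepsilon)(1-\varepsilon)L\cdot(1-4\varepsilon)pJ\ge(2-52\varepsilon)L\rho.$$
This contradicts (9). ∎

**Proof of Theorem A.1(ii).** Set
$$\varepsilon=\tfrac1{40},\quad J=\lceil512/\varepsilon_0\rceil,\quad p=4e^{8J}\delta,\quad\rho=1-2\delta,\quad\nu=16e^{8J}\delta^{\varepsilon_0},\quad\kappa=\delta^2/32,$$
and choose $K$ and $\zeta$ as before.

In the YES case, the restriction of $\Pi$ to $A$ is positive semidefinite. By Jensen's inequality for its spectral measure, a trajectory stays in the copies of $A$ with probability at least
$$\mu(A)\big(1-\alpha\mathcal E(1_A)/\mu(A)\big)^{H-1}\ge\tfrac p2(1-4\alpha)^H\ge2\delta.$$
Thus $k^*\le2pH|\Omega|$. The supposed algorithm returns a set $F$ of size at most $\nu H|\Omega|/2$ that contains the trajectory with probability at least $\delta$.

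Suppose that such an $F$ exists in the NO case. Let $u_t(x)$ be the probability of staying in $F$ when starting from state $x$ of layer $t$. Then $\|u_{t-1}\|\le\|\Pi u_t\|\le\|u_t\|$, so $\delta\le\|u_t\|\le1$ for all $t$.

For at least $H/4$ values $t\ge2$, the support of $u_t$ has measure at most $\nu$. Fix one, write $u=u_t$, and put $f_j=\min\{1,(2^ju-1)_+\}$ for $j\ge1$. The functions $2^{-j}f_j$ truncate $u$ to disjoint ranges of values, and $\mathcal E$ is a nonnegative combination of squared differences. So Lemma A.2 gives
$$\mathcal E(u)\ge\sum_j4^{-j}\mathcal E(f_j)\ge\ln\frac1\nu\sum_j4^{-j}\big(\mu(u\ge2^{1-j})-\kappa\big)\ge\ln\frac1\nu\Big(\frac{\|u\|^2}{16}-\kappa\Big)\ge\frac{\|u\|^2}{32}\ln\frac1\nu.$$
By (4), $\|u_{t-1}\|^2\le\nu^{\alpha/32}\|u_t\|^2$ for each such $t$. Hence $\delta^2\le\nu^{J/128}=O_{\varepsilon_0}(\delta^4)$, which is false for small $\delta$. ∎

## B Proofs of Section 3

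**Proof of Lemma 3.1.** Let $f(y)$ be the probability that the auxiliary chain, started at $y$, ever visits $T$. In general mode, this means visiting $T\times\{0,\dots,H\}$. Then $Pf\le f$ and $f(y_0)\le\rho<\eta$. Put $g=(f-\eta)_+/(1-\eta)$, and take the one-dimensional solution
$$v_y=g(y),\qquad b=P(g^2)-g^2+\frac{2(f-Pf)}{1-\eta},\qquad w_c=\frac{g(c)^2f}{\eta^2}.$$
Constraint (S1) holds, and $x_s=1$ for $s\in T$.

By Jensen's inequality, $g-Pg\le(f-Pf)/(1-\eta)$. Since $0\le g(c)\le1$ and $f-Pf\ge0$,
$$P\big((g-g(c))^2\big)-(g-g(c))^2=P(g^2)-g^2+2g(c)(g-Pg)\le b.$$
The expected sum of $b$ telescopes, and $g^2\le f$. Thus
$$\mathbb E\sum_{t<H}b_{Y_t}=\mathbb Eg(Y_H)^2+\frac{2\big(f(y_0)-\mathbb Ef(Y_H)\big)}{1-\eta}\le B.$$
This proves (S2).

In (S3), only the third inequality needs an argument. It is trivial if $g(y)=0$. Otherwise $f(y)>\eta$, so $w_c(y)\ge g(c)^2/\eta\ge2g(c)g(y)-\eta g(y)^2$.

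Finally, in general mode $f(s,t)$ is the probability of reaching $T$ from $s$ within $H-t$ steps. It is nonincreasing in $t$, which gives (S4). ∎

**Proof of Lemma 3.2.** By (S2), the process $|v_{Y_t}-v_{Y_\sigma}|^2-\sum_{\sigma\le i<t}b_{Y_i}$ is a supermartingale from time $\sigma$ on. Optional stopping gives part 1. For part 2, take $\sigma=0$. Take $\sigma'$ to be $H$, or the first time that $|v_{Y_t}|^2\ge\theta$, capped at $H$.

For part 3, $w_c(Y_t)$ is a nonnegative supermartingale that starts at most at $\rho|v_c|^2/\eta^2$. On $N(c)$ it is at least $2\eta|v_c|^2$. Optional stopping gives the bound. ∎

## C Proofs of Section 4

### C.1 Two more Gaussian estimates

**Lemma C.1.** *Let $u$ be a unit vector and let $r\ge0$. If $\langle z,u\rangle\le a-r$ for all $z\in\mathcal Z$, then*
$$\mathbb E_\gamma\Big[\max_{z\in\mathcal Z}W(z);\ \langle\gamma,u\rangle\ge a\Big]\le e^{-r^2/2}\mathcal M(\mathcal Z).$$

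*Proof.* Bound the indicator by $e^{r(\langle\gamma,u\rangle-a)}$, and note that
$$W(z)e^{r(\langle\gamma,u\rangle-a)}\le e^{-r^2/2}W(z+ru).$$
In dimension $d$ we have $\mathcal M(\mathcal Z)=(2\pi)^{-d/2}\int e^{-\mathrm{dist}(x,\mathcal Z)^2/2}dx$, so $\mathcal M$ is invariant under translations. ∎

The next lemma is needed only in general mode. It uses a running maximum that forgets old values. Let $M_0=W(Z_0)$, and let $M_{t+1}$ be the point of $[W(Z_{t+1}),2W(Z_{t+1})]$ nearest to $M_t$. Define the *rise*
$$\mathcal R=M_0+\sum_t(M_{t+1}-M_t)_+.$$

A *run at level $\xi$* is a maximal interval of times with $M_t\ge\xi$. Every time with $W(Z_t)\ge\xi$ lies in a run, and $W(Z_t)\ge\xi/2$ throughout every run. The number of runs, integrated over $\xi>0$, equals $\mathcal R$. Both $\max_tW(Z_t)$ and the total decrease of $M_t$ are at most $\mathcal R$.

**Lemma C.2.** *Under (2), $\ \mathbb E\mathcal R\le4+2\,\mathbb E\sum_tb_t$.*

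*Proof.* When $M_t$ increases, $W(Z_{t+1})=M_{t+1}$. When it decreases, $W(Z_{t+1})=M_{t+1}/2$. Using $\ln x\ge1-1/x$, we obtain
$$\sum_tW(Z_{t+1})\ln\frac{M_{t+1}}{M_t}\ \ge\ (\text{total increase})-\tfrac12(\text{total decrease})\ \ge\ \frac{\mathcal R}2-M_0. \tag{10}$$

Put $G_t(z)=\mathbb E_\gamma[W(z)\ln(M_t/W(z))]$. Let $\psi(\gamma)$ be the value of $\ln(M_t/W(Z_t))$ at $\gamma+Z_t$. This function is continuous and piecewise affine. Its values lie in $[0,\ln2]$, and its gradients lie in $\{Z_j-Z_t:j\le t\}$. With $\Psi(d)=\mathbb E_\gamma\psi(\gamma+d)$, the shift formula gives
$$G_t(Z_t+d)=\Psi(d)-|d|^2/2.$$
The second derivative of $\Psi$ in a unit direction $e$ is $\mathbb E_\gamma[\psi(\gamma+d)(\langle\gamma,e\rangle^2-1)]\ge-1$. Therefore
$$G_t(Z_t+d)\ge G_t(Z_t)+\langle\nabla\Psi(0),d\rangle-|d|^2.$$

Take $d=Z_{t+1}-Z_t$. Condition (2) says that
$$\mathbb E\big[|d|^2-2\langle Z_j-Z_t,d\rangle\mid\mathcal F_t\big]\le b_t\qquad\text{for all }j\le t.$$
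In particular, $\mathbb E[|d|^2\mid\mathcal F_t]\le b_t$. Since $\nabla\Psi(0)$ is a convex combination of the vectors $Z_j-Z_t$, we get $\mathbb E[G_t(Z_{t+1})\mid\mathcal F_t]\ge G_t(Z_t)-b_t$.

Telescoping as in Lemma 4.4 bounds the mean of the left side of (10) by $\ln2+\mathbb E\sum_t b_t$. Since $\mathbb EM_0=1$, the lemma follows. ∎

### C.2 Proof of Lemma 4.1 in episodic mode

For slice $j$, use the vectors $z_y=\beta v_y/\sqrt{\theta_j}$, and let
$$m_j=\mathbb E\,\mathcal M\big(\{z_{X_t}:t\le H,\ X_t\in I_j\}\big),\qquad A_0=\sum_j\eta\theta_jm_j.$$
All sums over $j$ run over the slices that meet $U$.

**Bounding $A_0$.** Define
$$I_j^+=\{y:e^{-\eta^2}\theta_j\le|v_y|^2<e^{\eta+\eta^2}\theta_j\},\qquad B_j=\mathbb E\sum_{t<H}b_{X_t}1[X_t\in I_j^+].$$
A state with a nonzero vector lies in exactly $1/\eta$ of the sets $I_j$, $j\in\mathbb Z$, and in $1/\eta+2$ of the sets $I_j^+$. By (S2) and Lemma 3.2(2),
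$$\sum_j\eta B_j\le(1+2\eta)B,\qquad\sum_j\eta\theta_j\Pr[X_H\in I_j^+]\le2B. \tag{11}$$

Split the visits to $I_j$ into successive *excursions*. An excursion starts at a visit to $I_j$, and ends at the first later time outside $I_j^+$, or at time $H$. An excursion that leaves $I_j^+$ moves the vector $v$ by at least $\sqrt{\theta_j}\,\eta^2/3$. By Lemma 3.2(1), the expected number $n_j$ of excursions satisfies
$$n_j\le\frac{9B_j}{\eta^4\theta_j}+\Pr[X_H\in I_j^+].$$

Condition on the start of an excursion, and freeze the process at its end. During the excursion, $z_{X_t}$ has drift at most $\beta^2b_{X_t}/\theta_j$. Apply Lemma 4.4, the inequality $1+\ln x\le\eta x+1/\eta$, and the subadditivity of $\mathcal M$. This gives
$$(1-\eta)m_j\le\frac{n_j}\eta+\frac{\beta^2B_j}{2\theta_j}.$$
Together with (11), we obtain
$$A_0\le(1+O(\eta))\frac{\beta^2B}2+O(\eta^{-5})B=(2L+O(L^{5/6}))\rho.$$

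**Cost per deleted state.** Let $\Lambda$ be the output of one trial, and put $Z=\sum_j\eta\theta_j|U\cap I_j|$. Then $Z\ge e^{-\eta}x(U)$.

The density of $(j,c,\gamma,\xi)$ is $(\eta\theta_j/Z)\,1[c\in\Lambda]$, with respect to standard Gaussian measure in $\gamma$ and Lebesgue measure in $\xi$. The set $\Lambda$ is determined by $(j,\gamma,\xi)$. Summing over $c$ therefore gives
$$\mathbb E\frac{h(\Lambda)}{|\Lambda|}=\frac1Z\sum_j\eta\theta_j\,\mathbb E_\gamma\int_0^\infty h(\Lambda)\,d\xi\le\frac{A_0}Z.$$
Let $A$ be $(1+4\eta)e^\eta$ times our upper bound on $A_0$. By Markov's inequality, $h(\Lambda)\le A|\Lambda|/x(U)$ with probability at least $1-1/(1+4\eta)\ge3\eta$.

**Cost of one piece.** Condition on $(j,c)$, and put $u=v_c/|v_c|$. Since $\langle z_c,u\rangle\ge\beta$, the event $\mathcal G=\{\langle\gamma,u\rangle\ge(1-\eta)\beta\}$ fails with probability at most $e^{-\eta^2\beta^2/2}\le\eta$.

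Every $y\in I_j\setminus N(c)$ has $\langle z_y,u\rangle\le3\eta\beta$. The conditional density of $(\gamma,\xi)$ is at most $1$. So Lemma C.1 gives
$$\mathbb E[h(\Lambda\setminus N(c));\,\mathcal G]\le e^{-(1-4\eta)^2\beta^2/2}m_j=\delta^{1+\eta}m_j\le\frac{2A_0\delta^\eta}\eta\le\eta\rho.$$
Here we used $\theta_j\ge\delta/2$ and $\delta^\eta=e^{-\Omega(L^{5/6})}$. By Markov's inequality and Lemma 3.2(3), with probability at least $1-2\eta$,
$$h(\Lambda)\le\rho+\frac{\rho}{2\eta^3}\le A'.$$

Each trial therefore satisfies (1) with probability at least $\eta$. ∎

### C.3 Proof of Lemma 4.1 in general mode

One trial consists of three steps.

#### Step 1: random clusters

Set $\beta^2=32L$ and $\lambda=3\ln L$. For each of the $O(L)$ scales $\theta\in\{\delta,2\delta,4\delta,\dots\}$ with $\theta\le1$, define
$$I_\theta=\{y:\theta\le|v_y|^2<2\theta\},\qquad I_\theta^+=\{y:|v_y|^2<8\theta\},\qquad z_y=\beta v_y/\sqrt\theta.$$
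At each scale, draw a Poisson process of pairs $(\gamma,\xi)$. Its intensity is $\lambda$ times the product of standard Gaussian measure and Lebesgue measure on $(0,\infty)$. Each point gives a *cluster* $C$, with scale $\theta_C=\theta$ and
$$\mathrm{core}(C)=\{y\in I_\theta:W(z_y)\ge\xi/2\},$$
$$\mathrm{halo}(C)=\{s\in V:\ (s,t)\in I_\theta^+\text{ and }W(z_{(s,t)})\ge\xi/4\text{ for some }t\}.$$

Only clusters with nonempty halos matter. To sample them, draw for each $y$ a $\mathrm{Poisson}(4\lambda)$ number of pairs, with $\gamma\sim\mathcal N(z_y,\mathrm{Id})$ and $\xi$ uniform in $[0,4W(z_y)]$. Keep a pair if $y$ is the first state, in a fixed order, with $\xi\le4W(z_y)$.

A *sojourn* of $C$ is a maximal interval of times with $X_t\in\mathrm{halo}(C)$. It is *used* if it contains a time $t\le H$ with $Y_t\in\mathrm{core}(C)$. Let $n_C$ be the expected number of used sojourns of $C$, given the clusters.

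**Lemma C.3.** *There is an integer $D=O(L^2\ln L)$ such that $\mathbb E\sum_C\theta_Cn_C=O(D\rho)$, and each $s\in U$ has the following three properties with probability at least $0.9$.*

- *(a) At most $D$ halos contain $s$.*
- *(b) Every $(s,t)$ lies in some core.*
- *(c) Every core that contains some $(s,t)$ is visited with probability at most $\rho/\eta^3$.*

*Proof.* At scale $\theta$, consider successive excursions that start in $I_\theta$ and end upon leaving $I_\theta^+$, or at time $H$. Leaving $I_\theta^+$ moves $v$ by at least $\sqrt{2\theta}$. By Lemma 3.2, the expected number of excursions is at most $B/\theta+B/(2\theta)$. By Lemma C.2, their expected total rise is $O(L\rho/\theta)$.

Every visit to the core of $(\gamma,\xi)$ belongs to a run at level $\xi/2$ of some excursion. That run stays in the halo, except possibly at the last time of the excursion. So there are at least as many runs as used sojourns. Integrating over clusters and summing over scales gives $\mathbb E\sum_C\theta_Cn_C=O(\lambda L^2\rho)$.

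Next consider the *column* $(s,H),(s,H-1),\dots,(s,0)$. Norms are nondecreasing along it. By (S4), consecutive vectors $v,v'$ in the column satisfy
$$|v'-v_c|^2-|v-v_c|^2\le|v'|^2-|v|^2\qquad\text{for every }c.$$
Thus the part of the column in $I_\theta$, or in $I_\theta^+$, gives a deterministic sequence of vectors $z_y$ with total drift at most $8\beta^2$. By Lemma C.2, its expected rise is $O(L)$.

*(a)* The expected number of halos containing $s$ is consequently $O(\lambda L^2)$. Take $D$ to be a large constant times $\lambda L^2$, rounded up. Then (a) fails with probability at most $1/20$.

*(b)* Index the part of the column in $I_\theta$ by $i=0,1,\dots$, and let $M_i$ be as in Lemma C.2. Call $i$ *uncovered* if no cluster of scale $\theta$ has $\xi\le M_i$. This has probability $e^{-\lambda\mathbb EM_i}\le e^{-\lambda}$. Every covered position lies in a core.

If the first uncovered position is $i+1$, then some cluster has $M_{i+1}<\xi\le M_i$. That event concerns a region of the Poisson process disjoint from $\{\xi\le M_{i+1}\}$. It is therefore independent of $i+1$ being uncovered. So some position is uncovered with probability at most
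$$e^{-\lambda}\Big(1+\lambda\,\mathbb E\sum_i(M_i-M_{i+1})_+\Big)=O(\lambda L^{-2}).$$
The sum over all scales is $o(1)$.

*(c)* Let $c$ be the first point of the column in $I_\theta$, and put $u=v_c/|v_c|$. By (S4), all points of the column in $I_\theta$ have $\langle z_y,u\rangle\ge\beta$. Apply Lemma C.1 in direction $-u$. The expected number of clusters with $\langle\gamma,u\rangle\le3\beta/4$ whose core meets the column is then $O(\lambda L)e^{-\beta^2/32}=O(\lambda L\delta)$.

Every $y\in I_\theta\setminus N(c)$ has $\langle z_y,u\rangle\le\beta/4$. Sum the probability of visiting $\mathrm{core}(C)\setminus N(c)$ over the clusters of scale $\theta$ with $\langle\gamma,u\rangle\ge3\beta/4$. By Lemma C.1, this sum has mean
$$O(\lambda L\rho/\theta)e^{-\beta^2/8}=O(\lambda L\delta^3\rho).$$
With probability $1-o(1)$, at every scale there is no cluster of the first kind and this sum is at most $\rho$. Lemma 3.2(3) then gives (c). ∎

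#### Step 2: ordering the clusters

Fix the clusters, and let the chain $(X_t)$ continue beyond time $H$. When $X_t\in\mathrm{halo}(C)$, let $e_C(t)\le\infty$ be the first later time outside this halo. Define
$$\mathrm{rank}_C(t)=\min\big\{D,\ \#\{C':X_t\in\mathrm{halo}(C'),\ e_{C'}(t)>e_C(t)\}\big\},$$
$$a_C(s)=\mathbb E[\mathrm{rank}_C(0)\mid X_0=s].$$
The rank of $C$ is nondecreasing during a sojourn of $C$. At a state satisfying (a), $a_C(s)$ is a sum of hitting probabilities, so it can be computed by solving linear systems.

Draw $\zeta$ uniformly from $[0,1)$. Call $s\in U$ *good* if it satisfies (a)–(c) and, for every halo containing $s$, the number $2a_C(s)+\zeta$ is at distance at least $1/(20D)$ from the integers. Each $s\in U$ is good with probability at least $0.8$. Let $U'$ be the set of good states.

The *list* of a good state $s$ consists of the clusters whose halos contain $s$. They are sorted by increasing *score* $\lfloor2a_C(s)+\zeta\rfloor$, with ties broken by a fixed order of the clusters.

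**Lemma C.4.** *Let $\sigma$ be a stopping time with $X_\sigma\in\mathrm{halo}(C)$. Call $t\in[\sigma,H]$ relevant if it belongs to the same sojourn of $C$ and $X_t$ is good. For relevant $t$, let $\pi_t$ be the prefix of the list of $X_t$ that ends with $C$. Given the past at $\sigma$, the expected number of distinct prefixes $\pi_t$ is $O(D^5)$.*

*Proof.* Suppose that $C'$ appears in $\pi_t$. Then $a_{C'}(X_t)<a_C(X_t)+1/2$. Let $p$ be the conditional probability that $e_{C'}(t)\ge e_C(t)$. The difference $\mathrm{rank}_{C'}(t)-\mathrm{rank}_C(t)$ is at least $1$ outside this event, and is always at least $1-D$. Hence $1-pD<1/2$, that is, $p>1/(2D)$.

Say that a sojourn of $C'$ is *noticed* at the first relevant time $t$ in it at which $C'$ appears in $\pi_t$. All noticed sojourns that end no earlier than that of $C$ contain the last relevant time. By (a), there are at most $D$ of them. Each noticed sojourn has conditional probability greater than $1/(2D)$ of being one of these. So the expected number of noticed sojourns is at most $2D^2$.

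Follow a noticed sojourn of $C'$ from the moment it is noticed. Let $r_t$ be $\mathrm{rank}_{C'}(t)$, frozen at its last value when the sojourn ends. Since $r_t$ is nondecreasing, $2\,\mathbb E[r_t\mid\mathcal F_t]+\zeta$ is a submartingale with values in $[0,2D+1]$. By the Markov property, it equals $2a_{C'}(X_t)+\zeta$ during the sojourn.

A change of score between two relevant times forces this submartingale to cross one of $2D$ fixed intervals of length $1/(10D)$. By Doob's upcrossing inequality [5], each interval is crossed $O(D^2)$ times in expectation. So a noticed sojourn has $O(D^3)$ expected changes of score.

Finally, let $t<t'$ be consecutive relevant times with $\pi_t\ne\pi_{t'}$. Some cluster of $\pi_t$ or $\pi_{t'}$ must fail to have both times in one sojourn with equal scores. Therefore a noticed sojourn ends, or a new one is noticed, or a noticed sojourn changes its score. The expected total number of these events is $O(D^5)$. ∎

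#### Step 3: cutting the tree

For each good $s$ and each $t\le H$, choose a cluster whose core contains $(s,t)$. Let $\pi(s,t)$ be the prefix of the list of $s$ that ends with this cluster. For a prefix $\pi$, put
$$c(\pi)=\Pr[X_t\in U'\text{ and }\pi(X_t,t)=\pi\text{ for some }t\le H].$$
For $\Lambda\subseteq U'$, let $\mathrm{cost}(\Lambda)$ be the sum of $c(\pi)$ over the distinct nonempty prefixes of the lists of states in $\Lambda$. These quantities are computable in polynomial time, and $h(\Lambda)\le\mathrm{cost}(\Lambda)$. By (a) and (c), every singleton has cost at most $B_1=D\rho/\eta^3$.

Apply Lemma C.4 at the first core visit of each used sojourn of $C$. It shows that $\sum c(\pi)=O(D^5)n_C$, where the sum is over prefixes ending with $C$. Every state in $\mathrm{halo}(C)$ has $x_s<8\theta_C$. The level sets $U'_r=\{s\in U':x_s>r\}$ therefore satisfy
$$\int_0^1\mathrm{cost}(U'_r)\,dr\le O(D^5)\sum_C\theta_Cn_C,\qquad\int_0^1|U'_r|\,dr=x(U').$$

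By Markov's inequality, $x(U')\ge x(U)/2$ with probability at least $0.6$, and $\sum_C\theta_Cn_C=O(D\rho)$ with probability at least $0.9$. Choose the nonempty level set $U''$ of least cost per state. With probability at least $1/2$,
$$\mathrm{cost}(U'')/|U''|=O(D^6\rho)/x(U).$$

Sort $U''$ lexicographically by lists. Cut it into consecutive groups, closing a group as soon as its cost reaches $2B_1$. Every group then costs at most $3B_1$.

A prefix that a group shares with earlier groups is a prefix of the list of its first state. If there are $g$ groups with total cost $\Sigma$, it follows that
$$\Sigma\le\mathrm{cost}(U'')+(g-1)B_1\le\mathrm{cost}(U'')+\Sigma/2.$$
The trial returns the group of least cost per state. With probability at least $1/2$, it satisfies (1) with $A=O(D^6)\rho$ and $A'=3B_1$. Both are $O(L^{13})\rho$. ∎

### C.4 Proof of Theorem 4.2

By Lemma 3.1, the output has size at least
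$$|K|+x(U_0)\ge x(V_0)-\delta|V_0|\ge|T|-\delta|V_0|.$$

Whenever Piece is called, we have $|\Lambda|<x(U_0)$. Hence $x(U_0\setminus\Lambda)\ge(1-\eta)x(U_0)>0$. The pieces before the last one have total size below $x(U_0)$, so by (1) they cost at most $A/(1-\eta)$ together. The last piece costs at most $A'$. Lemma 3.2(2) gives $h(K)\le B/\eta$, where in general mode we use $|v_{(s,t)}|^2\ge x_s$.

The total cost is at most $A/(1-\eta)+A'+B/\eta$, which is the stated bound in each mode. ∎

### C.5 Proof of Theorem 4.3

**Initial zone.** We use the main theorem of [8], with size slack $1$ and additive error parameter $\rho/2$. With probability at least $0.99$, it returns in polynomial time a set $F_0\ni s_0$ with $|F_0|\le3k^*$ and $\Delta(F_0)\le3\rho$. It uses $\tilde O(k^*/\rho^2)+O(Hk^*/\rho)$ trajectories.

Send a trajectory to a new absorbing state as soon as it leaves $F_0$. This defines a chain $P_0$ on $n=|F_0|+1$ states, from which we can sample.

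**Estimation.** Draw $N$ fresh trajectories of $P_0$. Let $\hat P$ be the matrix of empirical transition frequencies, with self-loops in unobserved rows. This matrix maximizes the likelihood, and it belongs to a fixed family of at most $(NH+1)^{n^2}$ matrices.

Put $\varepsilon=\rho/L$. Suppose that a matrix in this family has a trajectory law at total variation distance more than $\varepsilon$ from that of $P_0$. The Hellinger affinity of the two laws is then at most $e^{-\varepsilon^2/2}$. Apply Markov's inequality to the square root of the likelihood ratio. The matrix has likelihood at least that of $P_0$ with probability at most $e^{-N\varepsilon^2/2}$.

By a union bound, $N=\tilde O(n^2/\varepsilon^2)$ trajectories suffice to bring the laws of $\hat P$ and $P_0$ within distance $\varepsilon$, with probability at least $0.995$.

**Shrinking.** Let $F^*$ be an optimal zone, and put $V_0=F_0$ and $T=F_0\setminus F^*$. Under $\hat P$, the set $T$ is visited by time $H$ with probability at most $\rho+\varepsilon$. So $T$ is admissible in general mode, with parameter $\rho+\varepsilon$.

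For episodic mode, compute the probability $\hat\omega$ that the chain $\hat P$ is not absorbed by time $H$. Absorbing states of $P_0$ are also absorbing for $\hat P$, so $\hat\omega\le\omega+\varepsilon$. The set $T$ is admissible in episodic mode, with parameter $\rho+\varepsilon+\hat\omega$.

Run Shrink on $\hat P$ with the corresponding parameter and with $\delta/3$. It stops in polynomial time with probability at least $0.995$. Let $\Lambda$ be its output, and return $F=F_0\setminus\Lambda$. Then
$$|F|\le|F_0\cap F^*|+\frac\delta3|F_0|\le(1+\delta)k^*,\qquad\Delta(F)\le3\rho+\varepsilon+h_{\hat P}(\Lambda).$$
Theorem 4.2 now gives (i) and (ii).

For the last assertion, run Shrink with $1/(|F_0|+1)$ in place of $\delta/3$, and set $\varepsilon$ accordingly. The additive loss in size is then less than $1$, so $|F|\le k^*$. ∎
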